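\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\def\bR{{\mathbf R}}
\def\bE{{\mathbf E}}
\def\bT{{\mathbf T}}
\def\bD{{\mathbf D}}
\def\cM{{\cal M}}
\def\cF{{\cal F}}
\def\cN{{\cal N}}
\def\cE{{\cal E}}
\def\cG{{\cal G}}
\def\Prob{{\rm Prob}}
\def\e{{\rm e}}
\def\qed{\hfill$\Box$}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Recovering a Function from Tests of Its Level Sets:\\ the Price of Bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bisection turns tests on the level sets of a function into an estimate of its value. With $L$ bisection steps, it multiplies the number of observations by a factor of order $\ln L$. We ask whether every estimate must pay this price when nothing is assumed about the function and the signal set beyond the existence of the tests. The answer depends on the observation scheme. In the Discrete and Poisson schemes the price is unavoidable, and Bisection is asymptotically optimal, including the constant. In the Gaussian scheme with affine tests the price disappears: as the required reliability tends to one, an explicit estimate needs only $1+o(1)$ times as many observations as a single test, uniformly in $L$. For arbitrary tests in the Gaussian scheme we reduce the factor $\ln L$ to $\sqrt{\ln L\,\ln\ln L}$.
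\end{abstract}

\section{Introduction}

We start with the Gaussian case of our question. An unknown signal $x$ from a given set $X$ is observed through independent vectors
\[
\omega_t\sim\cN(A(x),I_d),\qquad 1\le t\le K,
\]
and we want to recover, within accuracy $\rho$, the value at $x$ of a function $f$ whose range has length at most $2^L\rho$. Suppose that for every $a$ we can decide reliably, from $\bar K$ observations, whether $f(x)\le a$ or $f(x)\ge a+\rho$. How many observations does the recovery take?

Bisection gives the standard answer. It runs about $L$ tests on the same sample and needs all of them to be correct, so $K=O(\bar K\ln L)$ observations suffice. This is how Juditsky and Nemirovski \cite{JN} recover an $N$-convex function\footnote{That is, a continuous function each of whose sublevel and superlevel sets is a union of at most $N$ convex compact sets.} on a union of $I$ convex sets. Their estimate nearly matches any $(1-\epsilon)$-reliable competitor after the sample size is multiplied by
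\[
\frac{2\ln(2LNI/\epsilon)}{\ln([4\epsilon(1-\epsilon)]^{-1})}.
\]
The quantities $N$ and $I$ enter when the tests are built. The quantity $L$ enters when the tests are assembled into an estimate, a step which uses no convexity at all. It is this second step that we study, in the three basic observation schemes (o.s.'s) of \cite{GJN,JN}: Gaussian, Poisson and Discrete.

The reduction of estimation to testing level sets goes back to Donoho and Liu \cite{DL}. They lose only a constant factor, under regularity conditions which make a test much more reliable when the gap between its hypotheses is widened. For linear functions on convex sets there are direct constructions which need no such conditions \cite{D94,JN09,PW}. The same iterated logarithm of the range appears in the reduction of distance approximation to tolerant testing \cite{PRR}. Noisy binary search \cite{FRPU,KK} avoids it, but there each query comes with independent noise, while here all tests see one sample. The non-attainability results of \cite{CV} concern two-point tests, which can be much easier than tests of entire level sets. To our knowledge, without structural assumptions the factor $\ln L$ has been neither improved nor shown to be necessary.

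Our contribution is threefold. Suppose first that the tests are given by detectors, as in \cite{GJN}, and have risk $\e^{-K\Delta}$. Then Bisection is $(1-\epsilon)$-reliable when $K\Delta\ge\ln(2L/\epsilon)$.
\begin{itemize}
\item In the {\sl Discrete and Poisson o.s.'s} the term $\ln L$ is necessary. There are problems on which every estimate fails, with an error exponentially larger than $\rho$, as long as $K\Delta\le\ln L-4\ln\ln L$. In particular, the lower bound obtained by testing level sets is in general not attainable up to constant factors.
\item In the {\sl Gaussian o.s.} the term $\ln L$ can be removed. It suffices that
\[
K\Delta\ge\ln(1/\epsilon)+\ln\ln(\e/\epsilon)+7,
\]
whatever $f$, $X$, $A$, $d$ and $L$ are. The leading term cannot be improved.
\item In the {\sl Gaussian o.s. with arbitrary tests}, $K=O\big(\bar K[\sqrt{\ln L\,\ln\ln L}+\ln(1/\epsilon)]\big)$ observations suffice. We do not know whether the dependence on $L$ can be removed altogether in this last case.
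\end{itemize}
These results are about sample size. The two Gaussian estimates are explicit, but they handle about $2^L$ tests, whereas Bisection needs only $L$.

Section \ref{s:prel} states the problem and recalls Bisection. The three results are presented in Sections \ref{s:lower}, \ref{s:affine} and \ref{s:general}, in the above order. The longer proofs are in the Appendix.

\section{Preliminaries: tests of level sets and Bisection}\label{s:prel}

\subsection{Observation schemes}
An o.s. consists of a family of distributions $p_\mu$, $\mu\in\cM$, of a single observation $\omega$, and a linear space $\cF$ of functions of $\omega$, called {\sl detectors}.
\begin{enumerate}
\item In the {\sl Gaussian o.s.}, $\cM=\bR^d$, $p_\mu=\cN(\mu,I_d)$, and $\cF$ consists of the affine functions.
\item In the {\sl Poisson o.s.}, $\cM$ is the set of positive vectors in $\bR^d$, the entries of $\omega$ are independent ${\rm Poisson}(\mu_i)$ variables, and $\cF$ consists of the affine functions.
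\item In the {\sl Discrete o.s.}, $\cM$ is the set of positive probability vectors in $\bR^d$, $\omega=i$ with probability $\mu_i$, and $\cF$ consists of all functions on $\{1,\dots,d\}$.
\end{enumerate}

\subsection{The problem}\label{s:problem}
We are given a set $X$, a mapping $A:X\to\cM$, a function $f:X\to[a_0,b_0]$, an accuracy $\rho>0$, and an integer $L\ge3$ such that $b_0-a_0\le2^L\rho$. We observe $\omega_1,\dots,\omega_K$ drawn independently from $p_{A(x)}$, with $x\in X$ unknown. An estimate $\widehat f$, possibly randomized, is {\sl $(\rho,\epsilon)$-reliable} if
\[
\Prob\{|\widehat f-f(x)|>\rho\}\le\epsilon\qquad\forall x\in X.
\]
For $a\in\bR$, the {\sl left} hypothesis states that $f(x)\le a$, and the {\sl right} one that $f(x)\ge a+\rho$. A test is a Borel function of the observations which accepts one of the two. Its {\sl risk} is the largest probability of rejecting a true hypothesis. We work under one of two conditions.
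\begin{quote}
$\bT(\bar K)$: for every $a$, some test based on $\bar K$ observations has risk at most $1/4$.

$\bD(\Delta)$: for every $a$ there is $\phi\in\cF$ such that $\bE\,\e^{\phi(\omega)}\le\e^{-\Delta}$ under the left hypothesis and $\bE\,\e^{-\phi(\omega)}\le\e^{-\Delta}$ under the right one. Here $\Delta>0$.
\end{quote}
The first condition is necessary for estimation: thresholding a deterministic $(\bar\rho,1/4)$-reliable estimate with $2\bar\rho<\rho$ yields the required tests. Under $\bT(\bar K)$, majority voting and Hoeffding's inequality give tests with risk $\e^{-t}$ from $8t\bar K$ observations, $t=1,2,\dots$

Under $\bD(\Delta)$, the sign of $\sum_{t\le K}\phi(\omega_t)$ is a test with risk at most $\e^{-K\Delta}$. These are the tests which \cite{GJN} obtains by convex optimization. In the Gaussian o.s., $\bD(\Delta)$ says precisely that
\begin{equation}\label{hulls}
{\rm dist}\Big({\rm conv}\{A(x):f(x)\le a\},\ {\rm conv}\{A(x):f(x)\ge a+\rho\}\Big)\ge\sqrt{8\Delta}\qquad\forall a.
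\end{equation}
Indeed, for $\phi(\omega)=\phi_0+\varphi^T\omega$ we have $\ln\bE\,\e^{\pm\phi(\omega)}=\pm\phi(\mu)+\|\varphi\|_2^2/2$. So, with $\varkappa=\sqrt{2\Delta}$, a detector from $\bD(\Delta)$ gives the affine function
\begin{equation}\label{z}
z=\frac{\varkappa\,\phi}{\Delta+\|\varphi\|_2^2/2},
\end{equation}
which has gradient of norm at most 1, is $\le-\varkappa$ on the left set, and is $\ge\varkappa$ on the right set. Conversely, (\ref{hulls}) yields a function $z$ with these properties by separation, and then $\phi=\varkappa z$ satisfies $\bD(\Delta)$.

\subsection{Ordered identification and Bisection}
In an {\sl ordered identification problem} we are given disjoint, possibly empty, sets $Z_1,Z_2,\dots,Z_{2^L}\subset\cM$. The observations are drawn from $p_\mu$ with $\mu\in Z_j$, and we want to find the {\sl true label} $j$. The $k$-th {\sl cut} is the pair of hypotheses $j\le k$ (left) and $j>k$ (right).

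\begin{lemma}\label{l:red}
Under $\bT(\bar K)$ or $\bD(\Delta)$ there are three ordered identification problems with the following properties. Each of their cuts admits a test, respectively a detector, as in that condition. If each problem can be solved from $K$ observations with error probability at most $\epsilon/2$, then there is a $(\rho,\epsilon)$-reliable estimate based on $K$ observations.
\end{lemma}
{\bf Proof.} For $o\in\{0,1,2\}$, remove from $\bR$ the open intervals $(a_0+i\rho,a_0+(i+1)\rho)$ with $i\equiv o\pmod 3$. What remains consists of segments of length $2\rho$, of which at most $(2^L+2)/3+1\le2^L$ meet $[a_0,b_0]$. Number these from left to right and let $Z_j=\{A(x):f(x)\hbox{ is in the $j$-th segment}\}$. Consecutive segments are at distance $\rho$, so every cut is covered by the condition. Solve the three problems on the same sample and output the median of the midpoints of the three selected segments. For at least two values of $o$, $f(x)$ is not removed. If these two problems are solved correctly, two of the midpoints are within $\rho$ of $f(x)$, and so is the median. \qed

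\medskip
Suppose that a list of at most $2^\ell$ labels contains the true one, and that every cut has a test with risk $\sigma$, run on a sample independent of the list. {\sl Bisection} tests a cut which halves the list, keeps the accepted half, and repeats. As observed in \cite{JN}, the cuts visited when no error occurs do not depend on the sample. The error probability is therefore at most $\ell\sigma$. With Lemma \ref{l:red} this gives our benchmark.

\begin{proposition}\label{p:bis}
In each of the three o.s.'s, a $(\rho,\epsilon)$-reliable estimate exists under $\bD(\Delta)$ if $K\Delta\ge\ln(2L/\epsilon)$, and under $\bT(\bar K)$ if $K\ge8\bar K\lceil\ln(2L/\epsilon)\rceil$.
\end{proposition}

\section{Discrete and Poisson schemes: Bisection cannot be improved}\label{s:lower}

\subsection{The construction}\label{s:reports}
To compare two numbers we need only the first digit in which they differ. To recover a number we need all of its leading digits. We exploit this by blurring digits at random.

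Fix integers $B\ge2$, $m\ge1$ and reals $\eta,\gamma\in(0,1)$. The signal is an integer $v\in\{0,\dots,B^{2m}-1\}$ with base-$B$ digits $v_1,\dots,v_{2m}$, the most significant first. A {\sl report} on $v$ gives, independently for each position $s$, a marked set of digits:
\begin{itemize}
\item with probability $1-\eta$, the set $\{v_s\}$, marked ``exact'';
\item with probability $\eta$, a set marked ``blurred,'' which contains $v_s$ and contains each of the other digits independently with probability $\gamma$.
\end{itemize}
Let $q_v$ be the distribution of the report. An observation in the Discrete o.s. will be one report. An observation in the Poisson o.s. will be the histogram of a Poisson number of reports.

\subsection{Main result}
\begin{proposition}\label{p:lower}
Fix $\Delta>0$ and consider either the Discrete or the Poisson o.s. For every sufficiently large $L$ there are a finite set $X\subset\cM$ and a linear function $f$ with $f(X)\subset[0,2^L]$ such that, with $A(x)\equiv x$ and $\rho=1$:

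{\rm (i)} condition $\bD(\Delta)$ holds;

{\rm (ii)} whenever $K\Delta\le\ln L-4\ln\ln L$, every estimate based on $K$ observations satisfies
\[
\min_{x\in X}\Prob\big\{|\widehat f-f(x)|\le2^{L/3}\big\}\le\delta_L,
\]
where $\delta_L$ depends only on $L$ and $\Delta$ and tends to $0$ as $L\to\infty$.
\end{proposition}
The proof is in Section \ref{a:lower}.

Together with Proposition \ref{p:bis}, this shows that for fixed $\Delta$ and $\epsilon$ the worst-case sample size of recovery is $(1+o(1))\Delta^{-1}\ln L$. Taking $\Delta=\ln4$, we get problems satisfying $\bT(1)$ whose recovery requires order $\ln L$ observations. So the second bound in Proposition \ref{p:bis} is tight as well, up to an absolute factor.

The example lies within the setting of \cite{JN}, being a linear function on a union of singletons. The number $I$ of these singletons is exponential in $L$. Thus the example shows that passing from the tests to an estimate costs $\ln L$. It does not show that $\ln L$ must be paid in addition to $\ln(NI)$.

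\section{Gaussian scheme: affine tests}\label{s:affine}

\subsection{Preliminaries: a discrete Hilbert transform}
Bisection consults one cut at a time. We will instead combine all cuts linearly, so that the margins of different scales add up while the noise, on average, does not grow. The weights are given by the following lemma.

\begin{lemma}\label{l:H}
For $n\ge2$ let $\alpha_p=\pi(p-\frac12)/n$ and $\beta_i=\pi i/n$, and define the $n\times(n-1)$ matrix
\[
H_{pi}=\frac{\sin\beta_i}{n(\cos\beta_i-\cos\alpha_p)},\qquad 1\le p\le n,\quad1\le i\le n-1.
\]
Then $H_{pi}>0$ for $p>i$ and $H_{pi}<0$ for $p\le i$. The columns of $H$ are orthonormal, each of them sums to zero, and
\[
\sum_{p,i}|H_{pi}|\ge\frac2\pi\,n\ln n.
\]
\end{lemma}
This is a form of the classical logarithmic lower bound for triangular truncation \cite{KP}, known in learning theory as the margin bound for half-intervals \cite{FSSS}. We need the exact column sums, so we give a proof in Section \ref{a:H}.

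\subsection{The estimate}\label{s:elim}
Assume $\bD(\Delta)$ and consider one of the three problems of Lemma \ref{l:red}. By (\ref{z}), the $k$-th cut comes with an affine function $z_k$ such that
\begin{equation}\label{zk}
\|\nabla z_k\|_2\le1,\qquad z_k\le-\varkappa\hbox{ on }\bigcup_{j\le k}Z_j,\qquad z_k\ge\varkappa\hbox{ on }\bigcup_{j>k}Z_j,\qquad\varkappa=\sqrt{2\Delta}.
\end{equation}
Interpolating $\sum_{t\le K}\omega_t$ by an independent Brownian bridge, we may assume that we observe
\[
Y(t)=t\mu+V(t),\qquad0\le t\le K,
\]
where $V$ is a standard Brownian motion in $\bR^d$.

We maintain a list of labels, which initially contains all $2^L$ of them. With the current list $j_1<\dots<j_n$ we associate, for $p=1,\dots,n$,
\[
h_p(\cdot)=\sum_{i=1}^{n-1}H_{pi}z_{j_i}(\cdot),\qquad g_p=\nabla h_p,\qquad r_p=\sum_{i=1}^{n-1}|H_{pi}|.
\]
Set $\ell=\lfloor100\ln(\e/\epsilon)\rfloor$ and
\[
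w_s=\ln(4s^2/\epsilon),\qquad\lambda_s=\frac{2\ln2}{\pi}\varkappa s,\qquad t_s=\frac{11\,w_s}{\Delta s^2}.
\]
\begin{enumerate}
\item {\bf Stages $s=L-1,L-2,\dots,\ell$} (there are none if $L\le\ell$). The stages occupy consecutive time intervals of lengths $t_s$. At the start of stage $s$, every listed label $j$ receives the capital $W_j=w_s$. The capitals then evolve according to
\begin{equation}\label{capital}
dW_{j_p}=\lambda_s\big[g_p^TdY(t)+(h_p(0)-\varkappa r_p)\,dt\big]+\tfrac12\lambda_s^2\|g_p\|_2^2\,dt.
\end{equation}
A label whose capital reaches 0 is removed from the list, and $h_p,g_p,r_p$ are recomputed for the new list. The stage stops as soon as at most $2^s$ labels are left.
\item {\bf Termination.} Let $\bar\omega$ be the increment of $Y$ over the remaining time, divided by the length of that time. We run Bisection on the final list, testing the $k$-th cut by the sign of $z_k(\bar\omega)$.
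\end{enumerate}
The coefficients in (\ref{capital}) change only finitely many times, so the procedure is well defined. Protecting the true label by an exponential martingale is a standard device of sequential analysis \cite{Rob}. What Lemma \ref{l:H} adds is that the total capital decreases deterministically, at a rate of order $\Delta n\ln^2n$. Halving a list of length $n$ thus takes time roughly $1/(\Delta\ln^2n)$, and these times are summable over the stages.

\begin{proposition}\label{p:affine}
In the Gaussian o.s., assume $\bD(\Delta)$, that is, {\rm(\ref{hulls})}. Let $\epsilon\in(0,1)$ and
\begin{equation}\label{Kaff}
K\Delta\ge\ln(1/\epsilon)+\ln\ln(\e/\epsilon)+7.
\end{equation}
Then the above procedure, combined with Lemma \ref{l:red}, is a $(\rho,\epsilon)$-reliable estimate.
\end{proposition}
The proof is in Section \ref{a:affine}.

The leading term in (\ref{Kaff}) is exact. Let $X$ consist of two signals whose means are at distance $\sqrt{8\Delta}$ and whose values of $f$ differ by $3\rho$. A $(\rho,\epsilon)$-reliable estimate exists only if $\Prob\{\cN(0,1)>\sqrt{2K\Delta}\}\le\epsilon$, that is, only if $K\Delta\ge\ln(1/\epsilon)-\frac12\ln\ln(1/\epsilon)-O(1)$ as $\epsilon\to0$.

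The result can also be read problem by problem. Suppose that for every $a$, the sign of some affine function of the mean of $\bar K$ observations is a test with risk $\epsilon<1/2$. Then (\ref{hulls}) holds with $\sqrt{2\bar K\Delta}$ equal to the $(1-\epsilon)$-quantile of $\cN(0,1)$. So (\ref{Kaff}) asks for $K\ge(1+o(1))\bar K$, where $o(1)$ depends only on $\epsilon$ and vanishes as $\epsilon\to0$.

\subsection{Illustration}
Proposition \ref{p:affine} does not require tests with wider gaps to be more reliable, and under (\ref{hulls}) they need not be. Let $X$ consist of the triples $x=(j,j',\pm)$ with integers $0\le j<j'<2^L$. Put $f(j,j',-)=j$ and $f(j,j',+)=j'$. Define $\mu=A(j,j',\pm)$ by $\mu_0=\pm1$ and, for $1\le c<2^L$,
\[
\mu_c=2\ \hbox{ if }c\le j,\qquad\mu_c=0\ \hbox{ if }j<c\le j',\qquad\mu_c=-2\ \hbox{ if }c>j'.
\]
Then $\mu_0+\mu_c\ge1$ when $f(x)\ge c$, and $\mu_0+\mu_c\le-1$ when $f(x)<c$. Hence $\bD(1/4)$ holds with $\rho=1$. On the other hand, {\sl any} two values of $f$ are taken at signals whose means are at distance 2. The risk of a test therefore stays above the same two-point bound however wide its gap is, and no summation over scales as in \cite{DL} is available.

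\section{Gaussian scheme: arbitrary tests}\label{s:general}

We now assume only $\bT(\bar K)$. We measure sample sizes in {\sl units} of $8\bar K$ observations, so that $t$ units give every cut a test with risk $\e^{-t}$.

\subsection{Preliminaries: thinning}
Let $\xi$ be a sample of $4k$ observations. Replace each consecutive group of four by its mean plus independent $\cN(0,\frac34I_d)$ noise. The result $\tilde\xi$, the {\sl thinning} of $\xi$, is a sample of $k$ observations from $\cN(\mu,I_d)$.

Borell's reverse hypercontractive inequality \cite{Bor} (see also \cite{MOS}) reads as follows. If $U,U'$ are independent standard Gaussian vectors, $h\ge0$, $q<p<1$ and $0\le\theta^2\le(1-p)/(1-q)$, then
\[
\big\|\bE[h(\theta U+\sqrt{1-\theta^2}\,U')\,|\,U]\big\|_q\ge\|h(U)\|_p.
\]
With $\theta=p=\frac12$ and $q=-1$ this gives, for every $\mu$ and every bounded Borel $h\ge0$,
\begin{equation}\label{borell}
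\bE\,\frac1{\bE[h(\tilde\xi)\,|\,\xi]}\le\Big(\bE\sqrt{h(\tilde\xi)}\Big)^{-2}.
\end{equation}
This is the only property of the Gaussian o.s. used in our construction.

Suppose that a rule finds some correct answer from $\tau$ units with probability at least $1/2$. Given a sample $\xi$ of $4\tau$ units, apply the rule to $\tilde\xi$, and call the set of answers whose conditional probability given $\xi$ is at least $1/n$ the {\sl $n$-list} of the rule. By (\ref{borell}) and Markov's inequality,
\begin{equation}\label{nlist}
\hbox{the $n$-list has at most $n$ elements and misses the correct answer with probability $\le4/n$.}
\end{equation}
Trading error probability for list size in this way is familiar from information theory \cite{AD,LHV}.

\subsection{Outline}
View the labels as the leaves of a binary tree, and call a node {\sl true} if the true label lies below it. Suppose that we have a short list of candidates for some stretch of the true path. For each candidate we can find, from few observations, the depth at which it leaves the true path, because this is a search among depths and not among labels. After this search, a wrong candidate remains a competitor only if it branches off at one of a few ``suspicious'' depths of the true path. These depths are determined by the true path and by fresh data, and not by the list.

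The cuts at suspicious depths can therefore be tested on a {\sl common} sample, even though that sample was used to build the list. A common sample of order $\ln m$ units lets us join $m$ stretches into one. Inequality (\ref{borell}) then turns the result into a list which is reliable enough for the next round. There are about $\ln L/\ln m$ rounds, and each takes order $\ln\ln L$ fresh units. Balancing the two costs gives $\sqrt{\ln L\,\ln\ln L}$.

\subsection{The estimate}\label{s:rounds}
Consider one of the three problems of Lemma \ref{l:red}, and set
\[
m=\big\lceil\e^{\sqrt{\ln L\,\ln\ln L}}\big\rceil,\quad R=\Big\lceil\frac{\ln L}{\ln m}\Big\rceil,\quad Q=256L^2,\quad
\tau=\big\lceil\ln(4\lceil\log_2Q\rceil)\big\rceil,\quad t_0=\lceil\ln(512m^3)\rceil.
\]
Then $2\le m\le L$ and $m^{R-1}<L\le m^R\le L^2$. Adding empty sets $Z_j$, we may assume that the labels are the leaves, in order, of a complete binary tree of depth $m^R$. The {\sl cut at a node} is the one which separates its two children.

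An {\sl $r$-window} is a non-leaf node whose depth is a multiple of $m^r$. Its {\sl exits} are its descendants $m^r$ levels below. A true window has exactly one true exit. For a node $v$, let $s(v)$ be the depth of its deepest true ancestor, counting $v$ as its own ancestor. We use two auxiliary rules, each based on $\tau$ units.
\begin{itemize}
\item[(a)] Given a list of at most $Q$ exits of a window which contains the true exit, find that exit by Bisection.
\item[(b)] Given $v$, find $s(v)$ by bisection over the at most $L^2+1\le Q$ possible depths. Whether an ancestor of $v$ is true is decided by testing the cuts at the two ends of its interval of labels.
\end{itemize}
Each rule runs at most $2\lceil\log_2Q\rceil$ tests, so it succeeds with probability at least $1/2$.

We split the sample into a common part $\xi^0$ of $4t_0$ units, parts $\xi^1,\dots,\xi^R$ of $32\tau$ units each, and a final part of $\lceil\ln(4\lceil\log_2Q\rceil/\epsilon)\rceil$ units.

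\paragraph{Initialization.} The list of a $0$-window consists of its two children.

\paragraph{Round $r$, $1\le r\le R$.} We are given a list of at most $Q$ exits for every $(r-1)$-window. We first describe a decoder which uses these lists and the thinnings $\tilde\xi^0$, $\tilde\xi^r$.
\begin{enumerate}
\item For every $(r-1)$-window, apply rule (a) to its list. Let $S$ be the $16m$-list of this rule, computed from the first half of $\tilde\xi^r$.
\item For every node $v$, let $F(v)$ be the $256m^2$-list of rule (b), computed from the second half of $\tilde\xi^r$.
\item Let $v\ne v'$ belong to the set $S$ of one window, and let their last common ancestor $u$ have depth $s$. We say that $v$ {\sl beats} $v'$ if $s\in F(v')$ and, in addition, either $s\notin F(v)$ or the test of the cut at $u$, run on $\tilde\xi^0$, points toward $v$. Two exits cannot beat each other. The {\sl winner} of the window is the element of $S$, if there is one, which beats all the others.
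\item Starting from an $r$-window, pass $m$ times from the current $(r-1)$-window to its winner. The result is an exit of the $r$-window, or a failure if some winner is missing.
\end{enumerate}
For an exit $v$ of an $r$-window, let $\pi(v)$ be the conditional probability, given $\xi^0,\dots,\xi^r$, that the decoder outputs $v$. The list of the $r$-window is $\{v:\pi(v)\ge1/Q\}$. It has at most $Q$ elements and is a deterministic function of $\xi^0,\dots,\xi^r$.

\paragraph{Termination.} The root is the only $R$-window, and its exits are the labels. We run Bisection on its list, using the final part of the sample.

\subsection{Main result}
\begin{proposition}\label{p:general}
There is an absolute constant $C$ with the following property. In the Gaussian o.s., if $\bT(\bar K)$ holds, $\epsilon\in(0,1/2]$ and
\[
K\ge C\bar K\Big[\sqrt{\ln L\,\ln\ln L}+\ln(1/\epsilon)\Big],
\]
then there is a $(\rho,\epsilon)$-reliable estimate based on $K$ observations.
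\end{proposition}
The proof is in Section \ref{a:general}.

By Proposition \ref{p:lower}, the same statement is false in the Discrete and Poisson o.s.'s. The gap between the schemes is thus not an artifact of affine tests. We do not claim that the order $\sqrt{\ln L\,\ln\ln L}$ is optimal.

\begin{thebibliography}{99}
\small
\bibitem{AD} R. Ahlswede and G. Dueck. Every bad code has a good subcode: a local converse to the coding theorem. {\em Z. Wahrsch. Verw. Gebiete}, 34, 1976.
\bibitem{Bor} C. Borell. Positivity improving operators and hypercontractivity. {\em Math. Z.}, 180, 1982.
\bibitem{CV} S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\bibitem{D94} D. Donoho. Statistical estimation and optimal recovery. {\em Ann. Statist.}, 22, 1994.
\bibitem{DL} D. Donoho and R. Liu. Geometrizing rates of convergence, II. {\em Ann. Statist.}, 19:633--667, 1991.
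\bibitem{FRPU} U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. {\em SIAM J. Comput.}, 23, 1994.
\bibitem{FSSS} J. Forster, N. Schmitt, H. U. Simon and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. {\em Machine Learning}, 51, 2003.
\bibitem{GJN} A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis testing by convex optimization. {\em Electron. J. Stat.}, 9, 2015.
\bibitem{JN09} A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. {\em Ann. Statist.}, 37, 2009.
\bibitem{JN} A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. arXiv:1804.00355.
\bibitem{KK} R. Karp and R. Kleinberg. Noisy binary search and its applications. {\em Proc. SODA}, 2007.
\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. {\em Studia Math.}, 34, 1970.
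\bibitem{LHV} J. Liu, R. van Handel and S. Verd\'u. Second-order converses via reverse hypercontractivity. {\em Math. Stat. Learn.}, 2, 2019.
\bibitem{MOS} E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. {\em Geom. Funct. Anal.}, 23, 2013.
\bibitem{PRR} M. Parnas, D. Ron and R. Rubinfeld. Tolerant property testing and distance approximation. {\em J. Comput. System Sci.}, 72, 2006.
\bibitem{PW} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem{Rob} H. Robbins. Statistical methods related to the law of the iterated logarithm. {\em Ann. Math. Statist.}, 41, 1970.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{p:lower}}\label{a:lower}
We use the notation of Section \ref{s:reports}.

\paragraph{1$^0$.} We claim that for every $c\in\{1,\dots,B^{2m}-1\}$ there is a function $\psi_c$ of the report such that
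\begin{equation}\label{psi}
\bE_{q_v}\e^{-\psi_c}\le\eta+\sqrt\gamma\ \hbox{ for }v\ge c,\qquad\bE_{q_v}\e^{\psi_c}\le\eta+\sqrt\gamma\ \hbox{ for }v<c.
\end{equation}
Find the first position $s$ at which the reported set does not contain the digit $c_s$ of $c$. If there is none, vote $+1$. If the set at this position is blurred, vote $0$. If it is exact, vote $+1$ or $-1$ according to whether its element is larger or smaller than $c_s$. Let $\psi_c$ be the vote multiplied by $\frac12\ln(1/\gamma)$.

If $v=c$, the vote is always $+1$, and $\bE\,\e^{-\psi_c}=\sqrt\gamma$. Otherwise, let $s$ be the first position with $v_s\ne c_s$. At every earlier position the reported set contains the digit of $c$. With probability $1-\eta$, position $s$ is exact and the vote has the sign of $v-c$. With probability $\eta(1-\gamma)$, it is blurred and misses $c_s$, and the vote is $0$. The remaining case has probability $\eta\gamma$. The expectation in (\ref{psi}) is therefore at most
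\[
(1-\eta)\sqrt\gamma+\eta(1-\gamma)+\eta\gamma/\sqrt\gamma\le\eta+\sqrt\gamma.
\]

\paragraph{2$^0$.} Let $v$ be uniformly distributed, and let $B-1\ge\gamma^{-n}$. We claim that every estimate $\widehat v$ based on $n$ independent reports satisfies
\begin{equation}\label{bayes}
\Prob\{|\widehat v-v|<B^m/2\}\le(1-\eta^n/4)^m.
\end{equation}
Reveal the last $m$ digits of $v$. The remaining possibilities are at least $B^m$ apart, so an estimate with error less than $B^m/2$ identifies the first $m$ digits. These digits, each taken with the sets reported at its position, are independent. The best probability of guessing them all is thus the product of the best probabilities of guessing each.

With probability $\eta^n$, all $n$ sets at a given position are blurred. In this case the likelihood is the same for all digits in the intersection of the sets and vanishes for the others, so the posterior is uniform on the intersection. Given that all sets are blurred, the intersection has at least two elements with probability $1-(1-\gamma^n)^{B-1}\ge1-1/\e>1/2$. Each digit is therefore guessed wrongly with probability at least $\eta^n/4$, which proves (\ref{bayes}).

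\paragraph{3$^0$.} It suffices to treat $K=\lfloor(\ln L-4\ln\ln L)/\Delta\rfloor$. Below, $L$ is large and the constants in $O(\cdot)$ may depend on $\Delta$.

In the Discrete o.s. we take
\[
\mu_v=q_v,\qquad\eta=\e^{-\Delta}\Big(1-\frac1K\Big),\qquad\sqrt\gamma=\frac{\e^{-\Delta}}{2K},\qquad n=K.
\]
By (\ref{psi}), the detector $\psi_c$ satisfies the inequalities of $\bD(\Delta)$ strictly.

In the Poisson o.s. we take
\[
\mu_v=K^2q_v,\qquad\eta=1-\frac{\Delta+1/K}{K^2},\qquad\sqrt\gamma=\frac1{2K^3},\qquad n=K^3+K^2.
\]
The entries $\omega_y$ of an observation are indexed by the possible reports $y$. The detector $\phi(\omega)=\sum_y\psi_c(y)\omega_y$ satisfies, with the sign appropriate to the hypothesis,
\[
\ln\bE\,\e^{\mp\phi}=K^2\big(\bE_{q_v}\e^{\mp\psi_c}-1\big)\le K^2(\eta+\sqrt\gamma-1)<-\Delta.
\]
The $K$ observations can be simulated from $\nu$ independent reports, where $\nu\sim{\rm Poisson}(K^3)$ is independent of $v$. By Chebyshev's inequality, $\Prob\{\nu>n\}\le1/K$.

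In both schemes the value to be recovered is $v$. For real $a$ we use $c=\lfloor a\rfloor+1$. If this $c$ is out of range, one of the hypotheses is empty and a constant detector will do.

\paragraph{4$^0$.} Set $B=\lceil\gamma^{-n}\rceil+1$ and $m=\lfloor L/(2\log_2B)\rfloor$. In both schemes,
\[
\eta^n\ge\e^{-K\Delta-O(1)}\ge\e^{-O(1)}\,\frac{\ln^4L}{L},\qquad\log_2B=O(K^3\ln K)=O(\ln^3L\,\ln\ln L).
\]
Hence $m\eta^n\to\infty$. Moreover, $B^{2m}\le2^L$, and $B^m/2\ge2^{L/2}/(2B)>2^{L/3}$ for large $L$. By (\ref{bayes}), the probability of an error at most $2^{L/3}$, averaged over $v$, does not exceed $\e^{-m\eta^n/4}+1/K$.

To place the parameters in $\cM$, replace $q_v$ by $(1-\beta)q_v+\beta\bar q$, where $\bar q$ is the uniform distribution on reports. Choose $\beta>0$ so small that the finitely many strict inequalities of 3$^0$ persist, and the distribution of the sample changes by at most $1/K$ in total variation. Then (i) holds, and (ii) holds with $\delta_L=\e^{-m\eta^n/4}+2/K$.

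It remains to check linearity. Under $q_v$, position $s$ is exact and shows the digit $b$ with probability $(1-\eta)1_{\{v_s=b\}}$. So $v$ is a linear function of $q_v$, and hence an affine function of the perturbed $\mu_v$. All $\mu_v$ have the same positive sum of entries, so this function can be taken linear. \qed

\subsection{Proof of Lemma \ref{l:H}}\label{a:H}
The signs are clear, since $\alpha_p>\beta_i$ if and only if $p>i$. When $\cos n\vartheta=0$ we have $\sum_{k=1}^{n-1}\sin k\vartheta=\frac12[\cot(\vartheta/2)-\sin n\vartheta]$. Apply this to $\vartheta=\beta_i\pm\alpha_p$. The two terms $\sin n\vartheta$ cancel, and we get
\[
-\frac2n\sum_{k=1}^{n-1}\cos(k\alpha_p)\sin(k\beta_i)=-\frac1{2n}\Big[\cot\frac{\beta_i+\alpha_p}2+\cot\frac{\beta_i-\alpha_p}2\Big]=H_{pi}.
\]
For $k=1,\dots,n-1$, the vectors $\sqrt{2/n}\,[\cos k\alpha_p]_p$ form an orthonormal basis of the zero-sum subspace of $\bR^n$. The vectors $\sqrt{2/n}\,[\sin k\beta_i]_i$ form an orthonormal basis of $\bR^{n-1}$. Hence $H^TH=I_{n-1}$, and the columns of $H$ sum to zero.

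Finally, $\sum_{p\le i}\cos k\alpha_p=\sin(k\beta_i)/(2\sin\frac{\pi k}{2n})$ and $\sum_i\sin^2k\beta_i=n/2$. Using the signs and the zero column sums,
\[
\sum_{p,i}|H_{pi}|=-2\sum_i\sum_{p\le i}H_{pi}=\sum_{k=1}^{n-1}\frac1{\sin\frac{\pi k}{2n}}\ge\frac{2n}\pi\sum_{k=1}^{n-1}\frac1k\ge\frac2\pi\,n\ln n.\eqno{\Box}
\]

\subsection{Proof of Proposition \ref{p:affine}}\label{a:affine}
By Lemma \ref{l:red}, it suffices to show that the procedure of Section \ref{s:elim} fits into the time interval $[0,K]$ and finds the true label with probability at least $1-\epsilon/2$.

\paragraph{1$^0$.} {\sl Stage $s$ stops within time $t_s$.} By induction, the stage starts with at most $2^{s+1}$ labels, so the total capital is initially at most $2^{s+1}w_s$. While the stage runs, the list has $n>2^s$ labels. By Lemma \ref{l:H} and (\ref{zk}),
\[
\sum_ph_p\equiv0,\qquad\sum_p\|g_p\|_2^2=\sum_i\|\nabla z_{j_i}\|_2^2\le n,\qquad\varkappa\sum_pr_p\ge\frac2\pi\varkappa ns\ln2=n\lambda_s.
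\]
Summing (\ref{capital}) over $p$, we see that the terms with $dY$ and with $h_p(0)$ cancel. The total capital decreases at a rate of at least $n\lambda_s^2/2\ge2^{s-1}\lambda_s^2$. It is nonnegative, and it does not jump when a label is removed, because the removed capital is 0. The stage therefore lasts at most
\[
\frac{4w_s}{\lambda_s^2}=\frac{\pi^2}{2\ln^22}\cdot\frac{w_s}{\Delta s^2}<t_s.
\]

\paragraph{2$^0$.} {\sl The true label is removed in stage $s$ with probability at most $\e^{-w_s}$.} Condition on the past at the start of the stage, and suppose that the true label $j$ is listed. Let $p=p(t)$ be its current position in the list. By (\ref{zk}), $z_{j_i}(\mu)\ge\varkappa$ for $i<p$ and $z_{j_i}(\mu)\le-\varkappa$ for $i\ge p$. These signs agree with those of $H_{pi}$, so
\[
h_p(\mu)\ge\varkappa r_p.
\]
Let $M=\lambda_s\int g_{p}^TdV$, the integral running from the start of the stage until $j$ is removed or the stage stops. This is a continuous martingale with bounded predictable integrand. Since $g_p^TdY+h_p(0)\,dt=h_p(\mu)\,dt+g_p^TdV$, equation (\ref{capital}) gives
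\[
W_j\ge w_s+M+\tfrac12\langle M\rangle.
\]
If $W_j$ reaches 0, then the positive martingale $\exp\{-M-\frac12\langle M\rangle\}$, which starts at 1, reaches $\e^{w_s}$. By Ville's maximal inequality this has probability at most $\e^{-w_s}$.

Summing over the stages, the true label is lost with probability at most $\sum_{s\ge\ell}\epsilon/(4s^2)\le\epsilon/4$.

\paragraph{3$^0$.} {\sl Enough time is left for Bisection.} Let $\Lambda=\ln(\e/\epsilon)>1$ and $q=\ell-1\ge98\Lambda$. Then
\[
\Delta\sum_{s\ge\ell}t_s\le11\int_q^\infty\frac{\ln(4u^2/\epsilon)}{u^2}\,du=11\,\frac{\Lambda+1+\ln4+2\ln q}{q}\le11\,\frac{2+\ln4+2\ln98}{98}<1.5.
\]
By (\ref{Kaff}), the remaining time $T$ satisfies
\[
T\Delta\ge\ln(1/\epsilon)+\ln\Lambda+5.5\ge\ln(200\Lambda/\epsilon)\ge\ln(2\ell/\epsilon).
\]
By 1$^0$ the final list has at most $2^\ell$ labels, and it is independent of $\bar\omega\sim\cN(\mu,T^{-1}I_d)$. By (\ref{zk}), each test errs with probability at most
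\[
\Prob\{\cN(0,1)\ge\varkappa\sqrt T\}\le\tfrac12\e^{-T\Delta}\le\frac\epsilon{4\ell}.
\]
So, when the list contains the true label, Bisection fails with probability at most $\epsilon/4$. Together with 2$^0$ this completes the proof. \qed

\subsection{Proof of Proposition \ref{p:general}}\label{a:general}
If $\epsilon<1/L$, then $\ln(2L/\epsilon)\le3\ln(1/\epsilon)$, and the claim follows from Proposition \ref{p:bis}. Assume from now on that $\epsilon\ge1/L$. The procedure of Section \ref{s:rounds} uses
\[
4t_0+32\tau R+\big\lceil\ln(4\lceil\log_2Q\rceil/\epsilon)\big\rceil=O\Big(\sqrt{\ln L\,\ln\ln L}+\ln(1/\epsilon)\Big)
\]
units. By Lemma \ref{l:red}, it suffices to show that it errs with probability at most $\epsilon/2$.

Fix $\mu$, and with it the true label. Let $\cE_r$ be the event that the list of every true $r$-window contains its true exit. The event $\cE_0$ is certain. Fix $r\ge1$ and a true $r$-window, with true exit $v^*$. The path from this window to $v^*$ passes through $m$ true $(r-1)$-windows. Denote their true exits by $v_1,\dots,v_m=v^*$, and their sets from step 1 by $S_1,\dots,S_m$. Let $\cG$ be the $\sigma$-algebra generated by $\xi^0,\dots,\xi^{r-1}$. The lists entering round $r$ and the event $\cE_{r-1}$ are $\cG$-measurable.

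\paragraph{1$^0$.} Consider two events:
\begin{quote}
$E_1$: for every $i\le m$, we have $v_i\in S_i$, and $s(v')\in F(v')$ for all $v'\in S_i$;

$E_2$: for every $i\le m$, the tests on $\tilde\xi^0$ are correct at all proper ancestors of $v_i$ whose depths belong to $F(v_i)$.
\end{quote}
On $E_1\cap E_2$ the decoder outputs $v^*$. Indeed, let $v'\in S_i$ and $v'\ne v_i$. The last common ancestor of $v_i$ and $v'$ has depth $s(v')$, which belongs to $F(v')$ by $E_1$. If this depth also belongs to $F(v_i)$, the test points toward $v_i$ by $E_2$. So $v_i$ beats $v'$, and $v_i$ is the winner of its window.

\paragraph{2$^0$.} The event $E_1$ is determined by $\cG$ and $\tilde\xi^r$. The two halves of $\tilde\xi^r$ are independent of each other and of $\cG$. The sets $S_i$, of size at most $16m$, do not depend on the second half, from which $F(\cdot)$ is computed. Thus (\ref{nlist}) gives, on $\cE_{r-1}$,
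\begin{equation}\label{E1}
\Prob\{E_1\,|\,\cG\}\ge1-m\Big[\frac4{16m}+16m\cdot\frac4{256m^2}\Big]=\frac12.
\end{equation}

\paragraph{3$^0$.} The event $E_2$ is determined by $\tilde\xi^0$ and $\tilde\xi^r$ alone. It does not involve the lists, and this is what allows $\xi^0$ to be reused. For a fixed value $y$ of $\tilde\xi^r$, the event requires at most $256m^3$ fixed tests on $\tilde\xi^0$ to be correct, each having risk at most $\e^{-t_0}$. So it has probability at least $1/2$. Put
\[
h(\xi^0,y)=\Prob\{E_2\,|\,\xi^0,\ \tilde\xi^r=y\}.
\]
By (\ref{borell}) applied to $\xi^0$, we have $\bE[1/h(\xi^0,y)]\le4$ for every $y$. Since $\tilde\xi^r$ is independent of $\xi^0$, the random variable $h=h(\xi^0,\tilde\xi^r)$ is almost surely positive and satisfies
\begin{equation}\label{hinv}
\bE[1/h]\le4.
\end{equation}

\paragraph{4$^0$.} By 1$^0$, integrating first over the noise in the thinning of $\xi^0$,
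\[
\pi(v^*)\ge\bE[1_{E_1}h\,|\,\cG,\xi^r].
\]
Given $\cG$, the quantity $1_{E_1}h$ is a function of $\tilde\xi^r$, and $\xi^r$ is independent of $\cG$. Applying (\ref{borell}) to $\xi^r$ conditionally on $\cG$, we get
\[
\bE[1/\pi(v^*)\,|\,\cG]\le\big(\bE[1_{E_1}\sqrt h\,|\,\cG]\big)^{-2}.
\]
H\"older's inequality, applied to $1_{E_1}=(1_{E_1}h^{1/3})\cdot h^{-1/3}$, gives
\[
\Prob\{E_1\,|\,\cG\}\le\big(\bE[1_{E_1}\sqrt h\,|\,\cG]\big)^{2/3}\big(\bE[1/h\,|\,\cG]\big)^{1/3}.
\]
Combining the last two inequalities with (\ref{E1}), we obtain $\bE[1/\pi(v^*)\,|\,\cG]\le8\,\bE[1/h\,|\,\cG]$ on $\cE_{r-1}$. By (\ref{hinv}) and Markov's inequality,
\[
\Prob\big(\cE_{r-1}\cap\{\pi(v^*)<1/Q\}\big)\le32/Q.
\]

\paragraph{5$^0$.} There are $m^{R-r}$ true $r$-windows, and $\sum_{r=1}^Rm^{R-r}\le2m^{R-1}\le2L$. Considering the first round in which a true exit is lost, we conclude that $\cE_R$ fails with probability at most $64L/Q=1/(4L)\le\epsilon/4$. On $\cE_R$ the list of the root contains the true label. This list has at most $Q$ elements and is independent of the final part of the sample, so the concluding Bisection fails with probability at most $\epsilon/4$. \qed

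\end{document}
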